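# Sharp Coverage Radii for Debiased Sinkhorn Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative distributionally robust optimization (GDRO) guards against a misspecified generator by optimizing over a ball in the debiased Sinkhorn divergence $S_\varepsilon$. Its existing guarantees limit how far the laws in this ball can be from the nominal law. We study the converse question: how large must the ball be to contain a nearby true law? For the squared-Euclidean cost, we determine up to universal constants the largest Sinkhorn divergence between two laws with $W_2^2\le r$. For clouds of at most $M$ equally weighted points in a ball of radius $R\ge\sqrt r$ in $\mathbb R^d$, it is

$$
r+\min\{\Lambda r,\sqrt{\Lambda\varepsilon r}\},\qquad
\Lambda=\min\{d+\log_+(\varepsilon/r),\ \log M,\ R^2/\varepsilon\}.
$$

General compactly supported laws correspond to $M=\infty$. In particular, no universal inequality $S_\varepsilon\le CW_2^2$ holds, even on the line. In fixed dimension and with no bound on $R$, we also find the leading constants. The population worst case is asymptotic to $\frac12r\log(\varepsilon/r)$ as $r\downarrow0$, and the largest ratio $S_\varepsilon/W_2^2$ on clouds is asymptotic to $\frac12\log M$. The additive error in the known bound $S_\varepsilon\le W_2^2+\varepsilon\log M$ can be halved, and no further. Finally, we construct Lipschitz decision problems on which an insufficient radius makes GDRO's certificate fail, however expressive the adversary is.

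## 1 Introduction

A robust decision is useful when its reported worst-case cost also bounds its true cost. In distributionally robust optimization, the usual way to ensure this is to choose an ambiguity set that contains the true law. If the nominal model has squared Wasserstein error at most $r$, a Wasserstein ball of squared radius $r$ suffices.

Zhang, Li, and Jin (2026) introduced GDRO, which replaces the Wasserstein distance by the debiased Sinkhorn divergence and restricts the adversary to a generator family. They show that laws in a small Sinkhorn ball have similar expected Lipschitz losses. For the equally weighted $M$-point clouds used by their algorithm, they prove

$$
|S_\varepsilon(P,Q)-W_2^2(P,Q)|\le\gamma_M:=\varepsilon\log M. \tag{1.1}
$$

The lower half of (1.1) shows that the ambiguity set is not too large. The upper half is their only estimate showing that it is not too small. That half guarantees no coverage when the radius is below $\gamma_M$, and it has no population limit.

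One might expect debiasing to give $S_\varepsilon\le CW_2^2$, so that a Sinkhorn radius could be calibrated like a Wasserstein radius. This is false. A small displacement can change the entropic self-transport plan abruptly, and the debiasing terms charge for that change. We determine how large the charge can be.

**The coverage radius.** Our central quantity is

$$
\Phi(r):=\sup\{S_\varepsilon(P,Q):W_2^2(P,Q)\le r\}, \tag{1.2}
$$

where the dimension, cloud size, and support radius of the pair are prescribed. It is the least Sinkhorn radius that covers every misspecification of size $r$, uniformly over nominal laws.

**Relation to prior work.** Additive comparisons with $W_2^2$ include (1.1), the bound of order $d\varepsilon\log(1/\varepsilon)$ on bounded domains (Genevay et al., 2019), and the bound of order $\varepsilon^2$ under Fisher information assumptions (Chizat et al., 2020). Stability of the entropic cost (Eckstein and Nutz, 2022) gives a bound linear in $W_2$, with a moment-dependent constant.

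The closest earlier results concern quadratic bounds. Displacement smoothness (Carlier, Chizat, and Laborde, 2024) gives $S_\varepsilon\le CW_2^2$ with $C$ exponential in $R^2/\varepsilon$. Integrating the stability estimate of Divol, Niles-Weed, and Pooladian (2024) along a geodesic improves this to $C=O(1+R^2/\varepsilon)$. We therefore do not claim that branch of our upper bound as new. We show that it is attained by $S_\varepsilon$ itself, and we find the sharp bounds that replace it when $R^2/\varepsilon$ is large.

Feng (2026) proves a comparison in the opposite direction, bounding $W_2^2$ by a constant times $S_\varepsilon+d\varepsilon$. Two devices in our proofs appear in that paper: a Fourier monotonicity argument for self-transport, and a coupling obtained by conditional resampling. We also use the kernel representation of self-transport from Feydy et al. (2019) and Lavenant et al. (2024).

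**Table 1.** Upper bounds on $S_\varepsilon$.

| Source | Quadratic in $W_2$, up to a logarithm | Independent of $R$ | Allows discrete laws |
|---|:-:|:-:|:-:|
| Zhang, Li, and Jin | × | ✓ | ✓ |
| Chizat et al. | × | ✓ | × |
| Carlier et al.; Divol et al. | ✓ | × | ✓ |
| This paper | ✓ | ✓ | ✓ |

**Contributions.** All results concern compactly supported laws and the squared-Euclidean cost.

- For $r\le R^2$, we determine $\Phi(r)$ up to universal constants, jointly in $r,\varepsilon,d,M,R$ (Theorem 3.4).
- With no bound on $R$, we find the exact leading constants in fixed dimension and the optimal form of (1.1) (Theorem 3.5).
- We determine the order of the radius needed for approximate protection against Lipschitz losses. Below a constant multiple of it, GDRO can underestimate the true cost by order $\sqrt r$, even with an unrestricted adversary (Theorem 3.6 and Corollary 3.7).

## 2 Coverage in Generative Distributionally Robust Optimization

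### 2.1 Population Formulation

We fix the decision context and omit it from the notation. For $\varepsilon>0$, let

$$
\operatorname{OT}_\varepsilon(P,Q)=\min_{\pi\in\Pi(P,Q)}
\big\{\mathbb E_\pi|X-Y|^2+\varepsilon\operatorname{KL}(\pi\|P\otimes Q)\big\},
$$

$$
S_\varepsilon(P,Q)=\operatorname{OT}_\varepsilon(P,Q)-\tfrac12\operatorname{OT}_\varepsilon(P,P)-\tfrac12\operatorname{OT}_\varepsilon(Q,Q).
$$

Given a nominal law $P_0$, a generator family $\{Q_\psi\}$, and a loss $f$, GDRO solves

$$
\min_{w\in\mathcal W}\ \sup_{\psi:\,S_\varepsilon(Q_\psi,P_0)\le\rho}\mathbb E_{Q_\psi}f(w,Y). \tag{2.1}
$$

Suppose the true law $P_\star$ belongs to the family and $S_\varepsilon(P_\star,P_0)\le\rho$. Then the inner value bounds the true cost of every decision.

### 2.2 Empirical Laws and Admissible Pairs

An *$m$-point cloud* is a law $m^{-1}\sum_{i=1}^m\delta_{x_i}$, with repetitions allowed. Let $\mathcal C(d,M,R)$ consist of the pairs of $m$-point clouds, for a common $m\le M$, supported in the closed centered ball of radius $R$ in $\mathbb R^d$.

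When $M=\infty$, we allow arbitrary compactly supported laws. When $R=\infty$, we impose no common bound on the supports. The supremum in (1.2) is taken over $\mathcal C(d,M,R)$.

## 3 Theoretical Analysis

We first bound the Sinkhorn divergence using the two self-transport plans. We then show that the resulting bounds are sharp and draw their consequences for decisions. Section 4 describes the extremal examples, and Appendix A contains the full proofs.

### 3.1 Setup

**Standing assumptions.** All laws are compactly supported in $\mathbb R^d$, with $d\ge1$. We take $2\le M\le\infty$ and $0<R\le\infty$.

Dividing all coordinates by $\sqrt\varepsilon$ reduces each statement to $\varepsilon=1$. We use this normalization in the lemmas, examples, and proofs, and write $S=S_1$ and $\operatorname{OT}=\operatorname{OT}_1$.

**Notation.** Set

$$
\Lambda_0=\min\{d,\log M,R^2/\varepsilon\},\qquad
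\Lambda(r)=\min\{d+\log_+(\varepsilon/r),\log M,R^2/\varepsilon\},
$$

$$
\Theta(r,\Lambda)=r+\min\{\Lambda r,\sqrt{\Lambda\varepsilon r}\}.
$$

**Self-transport.** Let $k(x,y)=e^{-|x-y|^2}$. We use the following standard facts (Feydy et al., 2019; Lavenant et al., 2024, Section 2). For each $P$, there is a unique positive continuous function $B_P$ on $\mathbb R^d$ such that

$$
B_P(y)=\int k(y,x)\,a_P(dx),\qquad a_P:=P/B_P. \tag{3.1}
$$

The optimal self-plan has density $k_P(x,x')=k(x,x')/(B_P(x)B_P(x'))$ with respect to $P\otimes P$, and

$$
\operatorname{OT}(P,P)=-2\int\log B_P\,dP.
$$

For functions $\varphi,\varphi'$ bounded on the respective supports, weak duality gives

$$
\operatorname{OT}(P,Q)\ge\int\varphi\,dP+\int\varphi'\,dQ+1-\iint e^{\varphi(x)+\varphi'(y)}k(x,y)\,dP\,dQ. \tag{3.2}
$$

The form $\langle a,a'\rangle_k=\iint k\,da\,da'$ is positive definite, and $\|a_P\|_k=1$. Cauchy–Schwarz therefore gives $B_P\le1$.

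### 3.2 Sinkhorn Upper Bounds

Let $\lambda$ be any coupling of $P$ and $Q$. Write $\omega=(X,Y)\sim\lambda$ and $V=Y-X$. For a second point $\omega'=(X',Y')$, write $\Delta X=X-X'$, and similarly for $Y$ and $V$. The two self-plans lift to symmetric couplings of $\lambda$ with itself:

$$
\pi_P=k_P(x,x')\,\lambda\otimes\lambda,\qquad
\pi_Q=k_Q(y,y')\,\lambda\otimes\lambda.
$$

**Lemma 3.1 (Self-transport comparison).** *For every coupling $\lambda$,*

$$
S(P,Q)\le\mathbb E|V|^2+\tfrac12\mathbb E_{\pi_P}\log\cosh(\Delta X\cdot\Delta V)+\tfrac12\mathbb E_{\pi_Q}\log\cosh(\Delta Y\cdot\Delta V).
$$

*Proof sketch.* Use $(\pi_P+\pi_Q)/2$ to couple $X$ with $Y'$. Averaging the plans saves entropy, and the convex conjugate of that saving is $\log\cosh$. See Appendix A.1.

It remains to control the length of a self-transport step. For $(X,X')$ drawn from the self-plan of $P$, define

$$
\tau(x)=\mathbb E[|\Delta X|^2\mid X=x],\qquad
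\sigma^2(x)=\sup_{|e|=1}\mathbb E[(e\cdot\Delta X)^2\mid X=x].
$$

**Lemma 3.2 (Step lengths).**

1. *For bounded measurable $h\ge0$, $\ \mathbb E[h(X)h(X')|\Delta X|^2]\le\frac d2\mathbb Eh(X)^2$.*
2. *For $0<\theta\le1$, $\ \mathbb Ee^{2(1-\theta)\tau(X)}\le\theta^{-d}$.*
3. *If $M<\infty$ and $P(\{x\})\ge1/M$, then $\sigma^2(x)\le\frac12\log(4M)$.*

Part 1 with $h=1$ is due to Feng (2026, Proposition 5.2), and the same argument gives the weighted form. The factor $2$ in the exponent of part 2 produces the exact constants below.

**Theorem 3.3 (Explicit upper bounds).** *Let $(P,Q)\in\mathcal C(d,M,R)$ and $W=W_2(P,Q)>0$. Put*

$$
\kappa=\min\{d,\log(4M),8R^2/\varepsilon\},\qquad
\ell=\min\{\log M,\,1+\log_+(\varepsilon/W^2)\}.
$$

*Then*

$$
S_\varepsilon(P,Q)\le W^2+\sqrt{2\kappa\varepsilon}\,W, \tag{3.3}
$$

$$
S_\varepsilon(P,Q)\le\big(1+\min\{\log(4M),8R^2/\varepsilon\}\big)W^2, \tag{3.4}
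$$

$$
S_\varepsilon(P,Q)\le\tfrac12\big(\sqrt\ell+4\sqrt d\big)^2W^2. \tag{3.5}
$$

*Proof sketch.* Apply $\log\cosh z\le\min\{|z|,z^2/2\}$ in Lemma 3.1. For (3.5), use the quadratic bound where $\tau$ is small and the linear bound elsewhere. See Appendix A.3.

### 3.3 The Coverage Radius

These three bounds together are optimal in every regime.

**Theorem 3.4 (Coverage radius).** *There is a universal $c>0$ such that, for all $\varepsilon,d,M,R$ and $0<r\le R^2$,*

$$
c\,\Theta(r,\Lambda(r))\le\Phi(r)\le17\,\Theta(r,\Lambda(r)).
$$

**Remark (Interpretation).** Suppose $M$ is finite, $d\ge\log M$, and $R=\infty$. The squared Wasserstein error that a Sinkhorn radius $\rho$ is guaranteed to cover has order

$$
\frac{\rho}{\log M}\quad(\rho\le\varepsilon),\qquad
\frac{\rho^2}{\gamma_M}\quad(\varepsilon\le\rho\le\gamma_M),\qquad
\rho\quad(\rho\ge\gamma_M).
$$

Thus some coverage survives at every positive radius. It becomes comparable to that of a Wasserstein ball only when $\rho$ reaches the order of $\gamma_M$.

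### 3.4 Exact Constants

**Theorem 3.5 (Exact constants).** *Fix $d\ge1$ and $\varepsilon>0$, and let $R=\infty$.*

1. *For $M=\infty$, as $r\downarrow0$,*
$$
\Phi(r)=\big(\tfrac12+o(1)\big)\,r\log(\varepsilon/r).
$$
2. *As $M\to\infty$,*
$$
\sup_{(P,Q)\in\mathcal C(d,M,\infty),\ P\ne Q}\frac{S_\varepsilon(P,Q)}{W_2^2(P,Q)}=\big(\tfrac12+o(1)\big)\log M.
$$
3. *For every finite $M$ and every $(P,Q)\in\mathcal C(d,M,\infty)$,*
$$
-\gamma_M\le S_\varepsilon(P,Q)-W_2^2(P,Q)\le\tfrac12\gamma_M.
$$
*The upper bound is optimal in every dimension. The lower bound, which comes from (1.1), is optimal for $d\ge2$.*

### 3.5 Decision Protection

Containing the true law is sufficient for protection, but it is not necessary. The adversary might find another law with a similar effect on every Lipschitz loss. The next result shows that this possibility removes the term $\log_+(\varepsilon/r)$ and nothing else.

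**Theorem 3.6 (Approximate coverage).** *Let $0<r\le R^2$.*

1. *Let $0<\eta\le1$ and $(P_0,P_\star)\in\mathcal C(d,M,R)$ with $W_2^2(P_0,P_\star)\le r$. There is a law $Q$ with $(P_0,Q)\in\mathcal C(d,M,R)$ such that*
$$
W_1(Q,P_\star)\le\eta\sqrt r,\qquad S_\varepsilon(Q,P_0)\le8\eta^{-2}\,\Theta(r,\Lambda_0).
$$
2. *For a universal $c>0$, there is a pair $(P_0,P_\star)\in\mathcal C(d,M,R)$ with $W_2^2(P_0,P_\star)\le r$ such that every compactly supported $Q$ satisfies*
$$
S_\varepsilon(Q,P_0)\le c\,\Theta(r,\Lambda_0)\quad\Longrightarrow\quad
\mathbb E_Q\operatorname{dist}(Y,\operatorname{supp}P_\star)\ge c\sqrt r.
$$

**Corollary 3.7 (Failure of the certificate).** *Take the pair in part 2, the decision set $\mathcal W=[0,1]$, and the loss*

$$
f(w,y)=w\big(\tfrac c2\sqrt r-\operatorname{dist}(y,\operatorname{supp}P_\star)\big).
$$

*Let $\rho\le c\,\Theta(r,\Lambda_0)$, and let the generator family be any family of compactly supported laws for which the ambiguity set is nonempty. Then (2.1) selects $w=1$ and reports a value at most $-\frac c2\sqrt r$. The true cost of this decision is $+\frac c2\sqrt r$, whereas $w=0$ has cost zero.*

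**Remark (Significance).** This loss is linear in $w$ and $1$-Lipschitz in $y$, so it meets the loss assumptions of the GDRO analysis. Wasserstein DRO with squared radius $r$ selects $w=0$, because its ball contains $P_\star$. For $r\le\varepsilon/\Lambda_0$, GDRO fails at every radius up to $c\Lambda_0r$.

## 4 Examples

**Overview.** Three constructions give the lower bounds. In the first two, the true generator differs from the nominal one only by its output scale. In the third, one rare outcome moves slightly.

### 4.1 Misspecified Output Scale

Let $\nu_s$ be the law of $sX$, where $X\sim\nu$ and $s>0$. Define the convex function

$$
F(u)=\max_{\pi\in\Pi(\nu,\nu)}\big\{u\,\mathbb E_\pi[X\cdot X']-\operatorname{KL}(\pi\|\nu\otimes\nu)\big\}.
$$

Expanding the cost gives $\operatorname{OT}(\nu_s,\nu_t)=(s^2+t^2)\mathbb E|X|^2-F(2st)$. Hence

$$
S(\nu_s,\nu_t)=\tfrac12F(2s^2)+\tfrac12F(2t^2)-F(2st),\qquad
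W_2^2(\nu_s,\nu_t)=(t-s)^2\,\mathbb E|X|^2. \tag{4.1}
$$

The ratio is large when $F$ bends at a large argument.

**A Gaussian generator.** For the uniform law on $M\ge3$ orthonormal vectors, $F(u)=\log(1+(e^u-1)/M)$. Take $2s^2=u=\log(M-1)$. Then (4.1) gives

$$
\lim_{t\to s}\frac{S(\nu_s,\nu_t)}{W_2^2(\nu_s,\nu_t)}=F'(u)+uF''(u)=\frac12+\frac14\log(M-1).
$$

The quantities in (4.1) depend continuously on the Gram matrix of the cloud. This example is therefore the $d\to\infty$ limit of the generator $G_\psi(z)=\psi z$ with $M$ shared latent draws from $N(0,I_d/d)$.

The bend in $F$ is a freezing transition, analogous to that in the random energy model of Derrida (1981). A linear code produces it in dimension $O(\log M)$.

**Proposition 4.1 (A rescaled code).** *Suppose $\Lambda_0\ge100$ and $0<r\le\Lambda_0$. There are a cloud $\nu$ of unit vectors and $0<s<t$ such that $(\nu_s,\nu_t)\in\mathcal C(d,M,R)$ and*

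$$
2^{-10}r\le W_2^2(\nu_s,\nu_t)\le r,\qquad
S(\nu_s,\nu_t)\ge2^{-18}\min\{\Lambda_0r,\sqrt{\Lambda_0r}\}.
$$

**Proposition 4.2 (A rescaled outlier).** *Suppose $\Lambda_1:=\min\{\log_+(1/r),\log M,R^2\}\ge100$. There are a two-atom law $\nu$ on a line and $0<s<t$ such that $(\nu_s,\nu_t)\in\mathcal C(d,M,R)$ and*

$$
W_2^2(\nu_s,\nu_t)\le r,\qquad S(\nu_s,\nu_t)\ge\Lambda_1r/64.
$$

### 4.2 A Rare Outcome Between Two Modes

**Proposition 4.3 (Three atoms).** *Let $0<p\le1/3$, $b=(1-p)/2$, and $0<h<D$. Set*

$$
P=b\delta_{-D}+p\delta_{-h}+b\delta_D,\qquad
Q=b\delta_{-D}+p\delta_h+b\delta_D.
$$

*Then $W_2^2(P,Q)=4ph^2$, and*

$$
S(P,Q)\ge2p\log\cosh(2Dh)-3p^2-p^2e^{2D^2}-e^{-4D^2}\cosh(4Dh).
$$

**Takeaway.** When $Dh$ is small, the leading term is about $D^2W_2^2$. The error terms allow $D^2$ to be nearly $\frac12\log(1/p)$. This is the source of the constant $\frac12$ in parts 1 and 2 of Theorem 3.5.

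## 5 Conclusion

We determined the order of the Sinkhorn radius needed to cover a given Wasserstein error, uniformly over compactly supported nominal laws. It can exceed the squared Wasserstein radius by an unbounded factor, even when the generator has only the wrong scale. A more expressive adversary does not remove the factor $\min\{d,\log M,R^2/\varepsilon\}$ at small radii.

These are worst-case statements, and a particular nominal law may need a smaller radius. We have not optimized the universal constant $c$, for which the proofs give $2^{-20}$. When the dimension is unrestricted, our bounds place the leading coefficient of $\log M$ in $\sup S_\varepsilon/W_2^2$ between $\frac12$ and $1$. We leave its exact value open.

## A Proofs

Throughout this appendix, $\varepsilon=1$.

### A.1 Proof of Lemma 3.1

Let $\pi$ be any symmetric coupling of $\lambda$ with itself. Under $\pi$, the pair $(X,Y')$ couples $P$ and $Q$. We have the identity

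$$
|X-Y'|^2+|X'-Y|^2=|V|^2+|V'|^2+2\,\Delta X\cdot\Delta Y.
$$

Symmetry and data processing therefore give

$$
\operatorname{OT}(P,Q)\le\mathbb E|V|^2+\mathbb E_\pi[\Delta X\cdot\Delta Y]+\operatorname{KL}(\pi\|\lambda\otimes\lambda). \tag{A.1}
$$

Lifting a self-plan changes neither its cost nor its relative entropy. Thus

$$
\operatorname{OT}(P,P)=\mathbb E_{\pi_P}|\Delta X|^2+\operatorname{KL}(\pi_P\|\lambda\otimes\lambda), \tag{A.2}
$$

and likewise for $Q$.

Now take $\pi=(\pi_P+\pi_Q)/2$. Write $\pi_P=(1+z)\pi$ and $\pi_Q=(1-z)\pi$, where $|z|<1$. Set

$$
J(z)=\tfrac12\big[(1+z)\log(1+z)+(1-z)\log(1-z)\big].
$$

The average of the relative entropies of $\pi_P$ and $\pi_Q$ equals $\operatorname{KL}(\pi\|\lambda\otimes\lambda)+\mathbb E_\pi J(z)$. Subtracting half of each self-cost from (A.1) yields

$$
S(P,Q)\le\mathbb E|V|^2+\mathbb E_\pi\big[zH-J(z)-\tfrac12|\Delta V|^2\big],\qquad
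H=\tfrac12(|\Delta Y|^2-|\Delta X|^2).
$$

The maximum of $zH-J(z)$ is $\log\cosh H$, attained at $z=\tanh H$. Moreover,

$$
H=\Delta X\cdot\Delta V+\tfrac12|\Delta V|^2=\Delta Y\cdot\Delta V-\tfrac12|\Delta V|^2.
$$

Since $\log\cosh$ is $1$-Lipschitz, the integrand is bounded both by $\log\cosh(\Delta X\cdot\Delta V)$ and by $\log\cosh(\Delta Y\cdot\Delta V)$. Use the first bound under $\pi_P$ and the second under $\pi_Q$. ∎

### A.2 Proof of Lemma 3.2

Write $a=a_P$. For $\theta>0$,

$$
e^{-\theta|x|^2}=\int e^{i\xi\cdot x}g_\theta(\xi)\,d\xi,\qquad
g_\theta(\xi)=(4\pi\theta)^{-d/2}e^{-|\xi|^2/(4\theta)}.
$$

The function $\theta^{d/2}g_\theta(\xi)$ is nondecreasing in $\theta$.

**Part 1.** Put $\mu=ha$. The function

$$
\theta^{d/2}\iint e^{-\theta|x-x'|^2}\,d\mu\,d\mu=\int|\widehat\mu|^2\,\theta^{d/2}g_\theta\,d\xi
$$

is nondecreasing. Its derivative at $\theta=1$ is therefore nonnegative, which gives

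$$
\mathbb E[h(X)h(X')|\Delta X|^2]\le\tfrac d2\mathbb E[h(X)h(X')]\le\tfrac d2\mathbb Eh(X)^2.
$$

**Part 2.** Let $G(x)=\mathbb E[e^{(1-\theta)|\Delta X|^2}\mid X=x]$. This function is bounded on the support of $P$. Using $g_\theta\le\theta^{-d/2}g_1$ and Cauchy–Schwarz,

$$
\begin{aligned}
\mathbb EG(X)^2
&=\iint G(x)e^{-\theta|x-x'|^2}\,a(dx)\,a(dx')\\
&\le\theta^{-d/2}\int|\widehat{Ga}|\,|\widehat a|\,g_1\,d\xi
\le\theta^{-d/2}\|Ga\|_k\|a\|_k.
\end{aligned}
$$

Here $\|a\|_k=1$ and $\|Ga\|_k^2=\mathbb E[G(X)G(X')]\le\mathbb EG(X)^2$. It follows that $\mathbb EG(X)^2\le\theta^{-d}$. Conditional Jensen gives $G\ge e^{(1-\theta)\tau}$, proving the claim.

**Part 3.** Keeping only the atom at $x$ in (3.1) gives $B_P(x)^2\ge1/M$. Condition on $X=x$, fix a unit vector $e$, and put $Z=e\cdot(X'-x)$. For every real $s$,

$$
\mathbb E\exp(2sZ)=\exp(s^2)\frac{B_P(x+se)}{B_P(x)}\le\sqrt M\exp(s^2).
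$$

Take $s^2=\mathbb EZ^2$. Since $v\mapsto\cosh\sqrt v$ is convex on $[0,\infty)$,

$$
\tfrac12\exp(2s^2)\le\cosh(2s^2)\le\mathbb E\cosh(2sZ)\le\sqrt M\exp(s^2).
$$

Hence $s^2\le\frac12\log(4M)$. ∎

### A.3 Proof of Theorem 3.3

It suffices to bound $\mathcal E=\mathbb E_{\pi_P}\log\cosh(\Delta X\cdot\Delta V)$, since the term for $Q$ is treated in the same way.

Under $\pi_P$, the conditional law of $X'$ given $(X,V)$ depends only on $X$. Thus, for any coupling $\lambda$, symmetry and $\log\cosh z\le\min\{|z|,z^2/2\}$ give

$$
\mathcal E\le2\,\mathbb E[|V|\sigma(X)],\qquad
\mathcal E\le2\,\mathbb E[|V|^2\sigma^2(X)]. \tag{A.3}
$$

By Lemma 3.2 and $\sigma^2\le\tau\le4R^2$,

$$
2\sigma^2(X)\le\min\{\log(4M),8R^2\}\quad\text{a.s.},\qquad
2\,\mathbb E\sigma^2(X)\le\kappa. \tag{A.4}
$$

Now let $\lambda$ be optimal for $W_2$. The first bound in (A.3) and Cauchy–Schwarz prove (3.3). The second proves (3.4).

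**A tail estimate.** For (3.5), set

$$
v=\sqrt{2\ell/d},\qquad T=\tfrac d2(1+v+v^2/2),\qquad
\theta=\frac d{2T},\qquad\beta=2(1-\theta).
$$

Part 2 of Lemma 3.2 and $1+v+v^2/2\le e^v$ imply

$$
\mathbb Ee^{\beta(\tau-T)}\le(1+v+v^2/2)^d\,e^{-d(v+v^2/2)}\le e^{-\ell}. \tag{A.5}
$$

We claim that

$$
\mathbb E[\tau\mathbf 1_{\tau>T}]\le TW^2. \tag{A.6}
$$

If $\ell=\log M$, every atom has mass at least $e^{-\ell}$. Then (A.5) forces $\tau\le T$ almost surely.

Otherwise, $\ell=1+\log_+(1/W^2)$. In this case $e^{-\ell}\le W^2$ and $\beta T=2T-d\ge\ell\ge1$. Consequently $\tau\le Te^{\beta(\tau-T)}$ whenever $\tau>T$, and (A.5) again gives (A.6).

**Splitting the displacement.** Let $V_1=V\mathbf 1_{\tau(X)\le T}$ and $V_2=V-V_1$. Then

$$
\mathcal E\le\tfrac12\mathbb E\big[|\Delta X|^2(|V_1|+|V_1'|)^2\big]+2\,\mathbb E\big[|V_2|\sqrt{\tau(X)}\big].
$$

Given $(X,X')$, the variables $V_1,V_1'$ are independent, with laws depending only on $X$ and $X'$, respectively. Apply part 1 of Lemma 3.2 to $h(x)=\mathbb E[|V_1|\mid X=x]$. The first term is at most

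$$
\mathbb E[|V_1|^2\tau(X)]+\mathbb E[h(X)h(X')|\Delta X|^2]\le(T+d/2)W^2.
$$

By (A.6), the second term is at most $2\sqrt T\,W^2$. Lemma 3.1 now gives

$$
S(P,Q)\le\big[(1+\sqrt T)^2+d/2\big]W^2.
$$

Since $\sqrt{2T}\le\sqrt\ell+\sqrt d$, the bracket is at most $\frac12(\sqrt\ell+4\sqrt d)^2$. ∎

### A.4 Proofs of Propositions 4.1 and 4.2

**A common estimate.** Suppose $F$ is nondecreasing on $[0,\infty)$ and $F''\ge\alpha$ on $[u_0-1,u_0+1]$, where $u_0\ge2$. For $0<\delta\le u_0/2$, define $s,t>0$ by $2s^2=u_0-\delta$ and $2t^2=u_0+\delta$.

Since $t-s=\delta/(s+t)$ and $u_0\le(s+t)^2\le2u_0$,

$$
1\le t^2\le u_0,\qquad
\frac{\delta^2}{2u_0}\le(t-s)^2\le\frac{\delta^2}{u_0}. \tag{A.7}
$$

Also $2st\le u_0$, so (4.1) gives

$$
S(\nu_s,\nu_t)\ge\tfrac12F(u_0-\delta)+\tfrac12F(u_0+\delta)-F(u_0)\ge\tfrac\alpha2\min\{\delta^2,\delta\}. \tag{A.8}
$$

The last step follows from the bound on $F''$ when $\delta\le1$, and from convexity in $\delta$ when $\delta\ge1$.

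**Proof of Proposition 4.1.** We use a random linear code, as in the Gilbert–Varshamov bound (Varshamov, 1957). Let $N=2^j$ be the largest power of two with $\log N\le\Lambda_0/16$. Then $N\le M$. For a uniformly random $d\times j$ binary matrix $\Gamma$, define

$$
x_g=d^{-1/2}\big((-1)^{(\Gamma g)_i}\big)_{i\le d},\qquad z_g=x_0\cdot x_g,\qquad g\in\mathbb F_2^j.
$$

For $g\ne0$, Hoeffding's inequality gives $\mathbb P(|z_g|>1/2)\le2e^{-d/8}$. Since $2Ne^{-d/8}<1$, we can fix $\Gamma$ so that $|z_g|\le1/2$ for all $g\ne0$. Let $\nu$ be uniform on the $x_g$.

We have $x_g\cdot x_{g'}=z_{g+g'}$. Hence the tilt of $\nu\otimes\nu$ by $e^{ux\cdot x'}$ has uniform marginals. The Gibbs variational principle gives

$$
F(u)=\log\Big(N^{-1}\sum_ge^{uz_g}\Big).
$$

As $F'(0)=|\mathbb E_\nu X|^2\ge0$, this function is nondecreasing on $[0,\infty)$.

Under the weights proportional to $e^{uz_g}$, the odds against $g=0$ are

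$$
O(u)=\sum_{g\ne0}e^{-u(1-z_g)},\qquad\text{with }1-z_g\in[\tfrac12,\tfrac32].
$$

Choose $u_0$ with $O(u_0)=1$. Then $\frac23\log(N-1)\le u_0\le2\log N$. Since $\log(N-1)\ge\Lambda_0/16-2\log2\ge3\Lambda_0/64$,

$$
\Lambda_0/32\le u_0\le\Lambda_0/8.
$$

For $|u-u_0|\le1$, we have $|\log O(u)|\le3/2$. The quantity $F''(u)$ is the tilted variance of $z_g$. Splitting according to whether $g=0$ gives

$$
F''(u)\ge\frac14\,\frac{O(u)}{(1+O(u))^2}\ge\frac1{32}.
$$

Take $\delta=\sqrt{\Lambda_0r}/64\le u_0/2$. By (A.7), $t^2\le R^2$ and $2^{-10}r\le(t-s)^2\le r$. By (A.8),

$$
S(\nu_s,\nu_t)\ge\tfrac1{64}\min\{\delta^2,\delta\}\ge2^{-18}\min\{\Lambda_0r,\sqrt{\Lambda_0r}\}. \tag{A.9}
$$

This proves the proposition. ∎

**Proof of Proposition 4.2.** Let $m=\lceil e^{\Lambda_1/2}\rceil\le M$, $p=1/m$, and $\nu=(1-p)\delta_0+p\delta_1$. The self-couplings of $\nu$ have masses

$$
\pi_{11}=pq,\qquad\pi_{01}=\pi_{10}=p(1-q),\qquad\pi_{00}=1-2p+pq,
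$$

with $q\in[0,1]$. The maximizer defining $F$ is interior. It satisfies

$$
F'(u)=pq,\qquad u=\log\frac{q(1-2p+pq)}{p(1-q)^2}.
$$

Differentiation gives

$$
\frac1{q(1-q)}\le\frac{du}{dq}=\frac1q+\frac2{1-q}+\frac p{1-2p+pq}\le\frac2{q(1-q)}.
$$

The value $q=1/2$ corresponds to $u_0=\log(2m-3)\in[\Lambda_1/2,\Lambda_1]$. For $|u-u_0|\le1$, the left inequality gives $|\log(q/(1-q))|\le1$. The right inequality then gives $F''(u)\ge pq(1-q)/2\ge p/16$.

Take $\delta^2=rmu_0$. Since $r\le e^{-\Lambda_1}$, we have $\delta^2\le2\Lambda_1e^{-\Lambda_1/2}\le1$. Equations (A.7) and (A.8) yield $t^2\le R^2$ and

$$
W_2^2(\nu_s,\nu_t)\le p\delta^2/u_0=r,\qquad
S(\nu_s,\nu_t)\ge p\delta^2/32\ge\Lambda_1r/64.\qquad∎
$$

### A.5 Proof of Proposition 4.3

The monotone coupling gives $W_2^2=4ph^2$. By reflection, $S(P,Q)=\operatorname{OT}(P,Q)-\operatorname{OT}(P,P)$. Put

$$
K=\log(1/b)-p+2p(D^2+h^2-\log2).
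$$

**The self-cost.** Choose probabilities $\alpha_\pm$ proportional to $e^{-(D\pm h)^2}$. Send mass $p\alpha_\pm$ in each direction between $-h$ and $\pm D$. Leave mass $b-p\alpha_\pm$ at $\pm D$.

The moving mass contributes

$$
2p\sum_\pm\alpha_\pm\Big[(D\pm h)^2+\log\frac{\alpha_\pm}b\Big]
=2p\Big[\log\frac1b+D^2+h^2-\log\big(2\cosh(2Dh)\big)\Big].
$$

Using $\log(1-z)\le-z$, the stationary mass contributes

$$
\sum_\pm(b-p\alpha_\pm)\log\frac{b-p\alpha_\pm}{b^2}\le(2b-p)\log\frac1b-p+\frac{p^2}b.
$$

Since $2b+p=1$ and $b\ge1/3$,

$$
\operatorname{OT}(P,P)\le K-2p\log\cosh(2Dh)+3p^2.
$$

**The cross-cost.** In (3.2), take $\varphi'(y)=\varphi(-y)$, where

$$
\varphi(\pm D)=\tfrac12\log(1/b)\mp2Dh,\qquad
\varphi(-h)=\tfrac12\log(1/b)+D^2+h^2-\log2.
$$

The two linear terms sum to $K+p$. The double integral has nine terms:

- The pairs $(D,D)$ and $(-D,-D)$ contribute $2b$ in total.
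- The four pairs containing exactly one rare atom contribute $p/2$ each.
- The pairs $(D,-D)$ and $(-D,D)$ contribute $2be^{-4D^2}\cosh(4Dh)$ in total.
- The pair $(-h,h)$ contributes $p^2e^{2D^2-2h^2}/(4b)\le p^2e^{2D^2}$.

Therefore

$$
\operatorname{OT}(P,Q)\ge K-e^{-4D^2}\cosh(4Dh)-p^2e^{2D^2}.
$$

Subtracting the self-cost bound proves the claim. ∎

### A.6 Proof of Theorem 3.4

**Upper bound.** Since $\log(4M)\le3\log M$, we have $\kappa\le8\Lambda_0$. Thus (3.3) and (3.4) give

$$
\Phi(r)\le r+4\sqrt{\Lambda(r)r},\qquad
\Phi(r)\le r+8r\min\{\log M,R^2\}.
$$

The function $z\mapsto z(1+\log_+(1/z))$ is nondecreasing. Hence (3.5) gives

$$
\Phi(r)\le r\big(1+\log_+(1/r)+16d\big)\le17r\big(d+\log_+(1/r)\big).
$$

Together, these estimates imply $\Phi(r)\le17\,\Theta(r,\Lambda(r))$.

**Lower bound.** The pair $(\delta_0,\delta_y)$ with $|y|^2=r$ gives $\Phi(r)\ge r$. We also have

$$
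\Phi(r)\ge2^{-18}\min\{\Lambda_0r,\sqrt{\Lambda_0r}\},\qquad
\Phi(r)\ge\Lambda_1r/100.
$$

These follow from Propositions 4.1 and 4.2 when their hypotheses hold, and from $\Phi(r)\ge r$ otherwise.

Finally, $\Lambda(r)\le\Lambda_0+\Lambda_1$, and $z\mapsto\min\{z,\sqrt z\}$ is nondecreasing and $1$-Lipschitz. Consequently,

$$
\Theta(r,\Lambda(r))\le r+\min\{\Lambda_0r,\sqrt{\Lambda_0r}\}+\Lambda_1r\le2^{19}\Phi(r).\qquad∎
$$

### A.7 Proof of Theorem 3.5

**Parts 1 and 2.** The upper bounds follow from (3.5), using the monotonicity noted in Appendix A.6 for part 1.

For the lower bounds, let $n$ be a large odd integer. Apply Proposition 4.3 with

$$
p=1/n,\qquad e^{2D^2}=n/\log n,\qquad 2Dh=(\log n)^{-1/4}.
$$

Both laws are $n$-point clouds. The leading term is $(1+o(1))p(\log n)^{-1/2}$, and the error terms are $O(p/\log n)$. Writing $r_n=W_2^2(P,Q)$, we obtain

$$
S(P,Q)\ge(1-o(1))D^2r_n=\big(\tfrac12-o(1)\big)r_n\log n,\qquad
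r_n=\frac{2+o(1)}{n(\log n)^{3/2}}.
$$

Taking the largest odd $n\le M$ proves part 2. Also $\log(1/r_n)\sim\log n$ and $r_{n+2}/r_n\to1$. Since $\Phi$ is nondecreasing, part 1 follows.

**Part 3: the inequality.** Let $\lambda$ be an optimal matching of the clouds. Its entropy is at most $\log M$, so the diagonal coupling in (A.1) gives

$$
\operatorname{OT}(P,Q)\le W_2^2+\log M. \tag{A.10}
$$

Given $\omega\sim\lambda$, draw $\omega_1$ and $\omega_2$ conditionally independently, with $(\omega,\omega_1)\sim\pi_P$ and $(\omega,\omega_2)\sim\pi_Q$. Write $\omega_i=(X_i,Y_i)$ and $U=(\omega_1,\omega_2)$.

Let $\omega'$ be a conditionally independent copy of $\omega$ given $U$. The pair $(\omega,\omega')$ is symmetric. Data processing and conditional independence bound its mutual information:

$$
I(\omega;\omega')\le I(\omega;U)\le I(\omega;\omega_1)+I(\omega;\omega_2).
$$

Since conditional expectation minimizes squared error,

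$$
\begin{aligned}
\mathbb E[\Delta X\cdot\Delta Y]
&\le\tfrac12\mathbb E|\Delta X|^2+\tfrac12\mathbb E|\Delta Y|^2\\
&=\mathbb E|X-\mathbb E[X\mid U]|^2+\mathbb E|Y-\mathbb E[Y\mid U]|^2\\
&\le\mathbb E|X-X_1|^2+\mathbb E|Y-Y_2|^2.
\end{aligned}
$$

Equations (A.1) and (A.2) now yield

$$
\operatorname{OT}(P,Q)\le W_2^2+\operatorname{OT}(P,P)+\operatorname{OT}(Q,Q).
$$

Averaging this with (A.10) gives $S\le W_2^2+\frac12\log M$. The lower bound is (1.1).

**Part 3: optimality.** Let $\nu$ be uniform on $\{1,\dots,M\}$, and set

$$
H_\nu(u)=u\,\mathbb EX^2-F(u)=\min_{\pi\in\Pi(\nu,\nu)}\big\{\tfrac u2\mathbb E_\pi|X-X'|^2+\operatorname{KL}(\pi\|\nu\otimes\nu)\big\}.
$$

The independent coupling shows that $H_\nu(u)\to0$ as $u\downarrow0$. The diagonal coupling gives $H_\nu\le\log M$. As $u\to\infty$, the minimizers must therefore converge to the diagonal coupling, so $H_\nu(u)\to\log M$. By (4.1),

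$$
S(\nu_s,\nu_t)-W_2^2(\nu_s,\nu_t)=H_\nu(2st)-\tfrac12H_\nu(2s^2)-\tfrac12H_\nu(2t^2).
$$

With $t=s^{-2}$ and $s\downarrow0$, this tends to $\frac12\log M$.

For $d\ge2$, place two copies of $\nu_t$ on orthogonal axes. Every coupling then has the same transport cost, so $\operatorname{OT}=W_2^2$. Hence $S-W_2^2=-H_\nu(2t^2)$, which tends to $-\log M$ as $t\to\infty$. ∎

### A.8 Proofs of Theorem 3.6 and Corollary 3.7

**Part 1.** Take an optimal coupling $(X,X+V)$ of $P_0$ and $P_\star$, chosen to be a matching when $M<\infty$. Set $\widetilde V=V\mathbf 1_{|V|\le\sqrt r/\eta}$, and let $Q$ be the law of $X+\widetilde V$. Then $(P_0,Q)\in\mathcal C(d,M,R)$, and

$$
W_1(Q,P_\star)\le\mathbb E|V-\widetilde V|\le\frac\eta{\sqrt r}\,\mathbb E|V|^2\le\eta\sqrt r.
$$

Apply Lemma 3.1, (A.3), and (A.4) to the coupling $(X,X+\widetilde V)$. They give

$$
S(Q,P_0)\le r+\min\{\kappa r/\eta^2,\sqrt{2\kappa r}\}\le8\eta^{-2}\,\Theta(r,\Lambda_0).
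$$

**Part 2: a separating function.** For any compactly supported $P_0,P_\star,Q$, we claim that

$$
S(Q,P_0)\ge\int g\,dQ,\qquad g:=\log(B_{P_\star}/B_{P_0}). \tag{A.11}
$$

Following the positivity argument of Feydy et al. (2019), take $\varphi=\varphi'=-\log B_{P_0}$ in (3.2). The double integral equals one, so

$$
S(Q,P_0)\ge\int\log(B_Q/B_{P_0})\,dQ.
$$

Jensen and Cauchy–Schwarz give $\int\log(B_{P_\star}/B_Q)\,dQ\le\log\langle a_{P_\star},a_Q\rangle_k\le0$. This proves (A.11).

Write $A=\operatorname{supp}P_\star$, $W=W_2(P_0,P_\star)$, and $S_\star=S(P_0,P_\star)$. We will choose an admissible pair satisfying

$$
\sqrt r/32\le W\le\sqrt r,\qquad S_\star\ge2^{-19}\Theta(r,\Lambda_0),
$$

and, for every $y\in\mathbb R^d$,

$$
g(y)\ge S_\star\Big(1-\frac{640}W\operatorname{dist}(y,A)\Big). \tag{A.12}
$$

By (A.11), any $Q$ with $S(Q,P_0)\le S_\star/2$ then has $\mathbb E_Q\operatorname{dist}(Y,A)\ge W/1280$. This gives the theorem with $c=2^{-20}$.

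**The case $\Lambda_0<100$ or $r>\Lambda_0$.** Here $\Theta(r,\Lambda_0)\le101r$. Take $P_0=\delta_0$ and $P_\star=\delta_z$, with $|z|^2=r$. Then $S_\star=W^2=r$, and

$$
g(y)=2z\cdot y-r\ge r-2\sqrt r\,|y-z|.
$$

All the required properties hold.

**The remaining case.** Take $(P_0,P_\star)=(\nu_s,\nu_t)$ from Proposition 4.1, so that $W=t-s$. That proposition gives the required bounds on $W$ and $S_\star$, because $r\le\min\{\Lambda_0r,\sqrt{\Lambda_0r}\}$ in this case.

Let $\chi(z)=\log\mathbb E_\nu e^{z\cdot X}$. At each atom $x$ of $\nu$, we have $\chi(ux)=F(u)$. Substitution in (3.1) verifies that

$$
\log B_{\nu_s}(y)=-|y|^2+\chi(2sy)-\tfrac12F(2s^2).
$$

Consequently,

$$
g(y)=\chi(2ty)-\chi(2sy)-\tfrac12\big[F(2t^2)-F(2s^2)\big].
$$

By (4.1), $g=S_\star$ on $A$.

Since $\nu$ is supported on unit vectors, $|\nabla\chi|\le1$ and $\|\nabla^2\chi\|_{\mathrm{op}}\le1$. Thus

$$
|\nabla g(y)|\le\min\{4t,\ 2W+4sW|y|\}.
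$$

In particular, $g$ is $4t$-Lipschitz everywhere. As $t\ge1$, it is also $10t^2W$-Lipschitz on the ball $|y|\le2t$, which contains $A$.

For $|y|>2t$, use $|\chi(2tz)-\chi(2sz)|\le2W|z|$ at $z=y$ and at a point of $A$. This gives

$$
S_\star-g(y)\le2W(|y|+t)\le6W\operatorname{dist}(y,A).
$$

Therefore $g(y)\ge S_\star-L\operatorname{dist}(y,A)$ everywhere, with $L=\min\{4t,10t^2W\}$. By (A.7), $tW\le\delta$. Together with (A.9), this yields

$$
LW\le10\min\{\delta,\delta^2\}\le640\,S_\star,
$$

which proves (A.12). ∎

**Proof of Corollary 3.7.** The robust objective equals $w\beta$, where

$$
\beta=\sup_{\psi:\,S(Q_\psi,P_0)\le\rho}\Big\{\tfrac c2\sqrt r-\mathbb E_{Q_\psi}\operatorname{dist}(Y,A)\Big\}\le-\tfrac c2\sqrt r.
$$

Its unique minimizer on $[0,1]$ is $w=1$. Under $P_\star$, the distance to $A$ vanishes, so the true objective is $\frac c2\sqrt r\,w$. ∎
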